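# How Often Must Streaming Community Detection Revise Its Labels?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the streaming stochastic block model of Wu et al., vertices arrive one at a time, and each arrival carries information about earlier vertices. We ask how many estimates an algorithm must change per arrival to stay within $\varepsilon$ of the Bayes risk, on average over the stream. For two communities with noisy side information, we determine the exponent. Maintaining beliefs takes $\varepsilon^{-\beta/2+o(1)}$ updates per arrival, and maintaining labels takes $\varepsilon^{-(\beta-1)_+/2+o(1)}$. Here $\beta\in(0,2]$ is the critical exponent for the summability of posterior covariances. The lower bounds hold for all algorithms, and local streaming algorithms attain them. There is a phase transition: a bounded number of label revisions per vertex gives arbitrarily small excess risk if $\beta<1$, and does not if $\beta>1$. Bounded revisions suffice at every noise level if and only if $|a-b|\le 2$.

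## 1 Introduction

Community detection seeks to recover hidden groups of vertices from the edges of a network. When the network grows, the estimated groups are often in use while data are still arriving. Every revision of an estimate then has a cost, so we would like an algorithm that stays accurate and seldom revises.

For static networks, the stochastic block model with two communities is well understood [DKMZ11, MNS15]. If each vertex comes with a noisy copy of its label, belief propagation (BP) on a large neighborhood is Bayes optimal. Mossel and Xu [MX16] proved this in several regimes, and Yu and Polyanskiy [YP23] proved it for all parameters. The dependence of the error on the depth of message passing is studied in [Bar26].

Wu et al. [WBL+21] introduced a streaming version of the model and confined the updates at each arrival to a ball of radius $R$. Their voting baselines never revise a label. Their streaming BP may revise every estimate in the ball, and it matches offline BP of the same radius. This leaves open how many of the revisions are necessary.

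The number of revisions, also called recourse, has been studied for worst-case online clustering [LV17, CC26]. We know of no earlier lower bound on it in a block model. The only upper bound in terms of $\varepsilon$ that we know is generic: the posterior mean is a bounded martingale, so Doob's upcrossing inequality gives $O(1/\varepsilon)$ label changes per vertex. Our contributions are as follows.

*A sensitivity index.* In Section 3 we define an index $\beta$ from the posterior covariances on the limiting tree. It plays the role that the Blumenthal–Getoor index [BG61] plays for Lévy processes. It has a closed form in the limit of weak side information; see Proposition 1.

*Lower bounds for all algorithms.* Excess risk $\varepsilon$ forces $\varepsilon^{-\beta/2+o(1)}$ belief updates, or $\varepsilon^{-(\beta-1)_+/2+o(1)}$ label updates, per arrival; see Theorem 1. There is no restriction on locality, memory or computation.

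*Optimality of BP with lazy output.* A local streaming algorithm attains both exponents; see Theorem 2. In particular, $\varepsilon^{-1/2+o(1)}$ label updates always suffice. For labels we have to control near-ties of the posterior. To do so, we prove that its law is absolutely continuous on infinite components, although all the observations are discrete.

## 2 Streaming stochastic block model with revisions

We use the model $\mathrm{StSSBM}(n,2,a,b,\alpha)$ of [WBL+21] and number the vertices in order of arrival. The labels $\tau_v\in\{\pm1\}$ are independent and uniform. Given the labels, each pair is joined independently, with probability $a/n$ if the labels agree and $b/n$ otherwise. The side information $\tilde\tau_v$ equals $-\tau_v$ with probability $\alpha$ and $\tau_v$ otherwise, independently over vertices. At time $t$ we observe the graph $G(t)$ induced on $[t]$, together with $\tilde\tau_1,\dots,\tilde\tau_t$.

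Throughout, $a\ne b$ are fixed and positive, $\alpha\in(0,1/2)$, and
$$d=\frac{a+b}{2}>1,\qquad \theta=\frac{|a-b|}{a+b}.$$
The Kesten–Stigum threshold is $d\theta^2=1$.

### 2.1 Definitions and notations

At each time $t$, an algorithm $\mathcal A$ publishes a value $z_v^t$ for every $v\le t$. This value may depend on all observations so far and on independent randomness. A *belief algorithm* publishes real numbers and has loss $(z_v^t-\tau_v)^2$. A *label algorithm* publishes signs and has loss $\mathbf 1\{z_v^t\ne\tau_v\}$.

Let $m_v^t$ be the posterior mean of $\tau_v$ at time $t$. The conditional excess over the Bayes risk is $\ell(z_v^t,m_v^t)$, where
$$\ell(z,m)=(z-m)^2\ \text{ for beliefs},\qquad \ell(z,m)=|m|\,\mathbf 1\{zm<0\}\ \text{ for labels}.$$
An *update* is a pair $(v,t)$ such that either $v=t$, or $v<t$ and $z_v^t\ne z_v^{t-1}$. Define
$$U(\mathcal A)=\limsup_{n\to\infty}\frac{\mathbb E\,\#\{\text{updates}\}}{n},\qquad 
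\mathrm{Reg}(\mathcal A)=\limsup_{n\to\infty}\frac1{n^2}\sum_{t\le n}\sum_{v\le t}\mathbb E\,\ell(z_v^t,m_v^t).$$
Let $U_{\rm bel}(\varepsilon)$ and $U_{\rm lab}(\varepsilon)$ be the infima of $U(\mathcal A)$ over algorithms of each kind with $\mathrm{Reg}(\mathcal A)\le\varepsilon$.

## 3 The sensitivity index

Let $T$ be a Galton–Watson tree with root $o$ and Poisson$(d)$ offspring. The root has a uniform label, and each child copies its parent's label with probability $a/(a+b)$. Side information is generated as above. Each non-root vertex also receives an independent uniform arrival time in $[0,1]$.

Let $T_s$ be the component of the root after deleting all vertices that arrive later than $s$. Let $\mathcal F_s$ be generated by the shape of $T$, the arrival times, and the side information on $T_s$. The martingale
$$M_s=\mathbb E[\tau_o\mid\mathcal F_s]$$
describes the limit of $m_v^{\lfloor sn\rfloor}$.

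**Definition 1 (Sensitivity index).** Let
$$\beta(s)=\inf\Big\{p>0:\ \mathbb E\sum_{u\in T_s}\big|\mathrm{Cov}(\tau_o,\tau_u\mid\mathcal F_s)\big|^p<\infty\Big\},\qquad \beta=\sup_{0<s\le1}\beta(s).$$

Lemma 2 characterizes $\beta(s)$ by a growth rate along a single path.

**Proposition 1.** The index has the following properties.

1. $0<\beta\le2$ and $\beta<\log d/\log(1/\theta)$.
2. As $\alpha\to1/2$, we have $\beta\to\min\{2,\ \log d/\log(1/\theta)\}$.
3. As $\alpha\to0$, we have $\beta\to0$.
4. If $\alpha$ and $d\theta^2$ are fixed and $d\to\infty$, then $\beta\to2$.

## 4 Lower bounds on the number of updates

The following heuristic explains the exponents. An arrival next to $u$ moves the posterior at $o$ by roughly $|\mathrm{Cov}(\tau_o,\tau_u\mid\mathcal F_s)|$. Hence about $\delta^{-\beta}$ arrivals move it by $\delta$ or more, and regret $\varepsilon$ corresponds to $\delta=\sqrt\varepsilon$. A move of size $\delta$ affects the label only if the posterior is within $\delta$ of a tie, which should have probability of order $\delta$.

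**Theorem 1.** As $\varepsilon\to0$,
$$U_{\rm bel}(\varepsilon)\ge\varepsilon^{-\beta/2+o(1)},\qquad U_{\rm lab}(\varepsilon)\ge\varepsilon^{-(\beta-1)_+/2+o(1)}.$$

**Remark 1.** Each update takes at least one operation. Theorem 1 therefore also bounds the amortized running time of any algorithm that stores its estimates explicitly.

## 5 Belief propagation with lazy output

Let $m_v^{t,R}$ be the BP estimate of $m_v^t$ computed from the ball of radius $R$ around $v$ in $G(t)$. We set it to $0$ if that ball is not a tree. Our algorithm publishes this estimate only when a threshold is exceeded. Similar rules appear in event-triggered control [ÅB02] and residual BP [EMK06].

Call $q\in(0,2]$ *admissible* if $q>\beta$ or $q=2$. Given $\delta\in(0,1/2)$, let $K=\lceil2\log_2(1/\delta)\rceil$. The *checkpoints* are the times $\lfloor sn\rfloor$ for which $s$ is a multiple of $2^{-K}$. A checkpoint is a *reset* if $s$ is a multiple of the largest power of two not exceeding $\delta^q$. The first checkpoint after $v$ arrives is also a reset for $v$.

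**Algorithm 1: BP with lazy output**

1. When $v$ arrives, publish $z_v=\tilde\tau_v$.
2. At each checkpoint $t$ and for each $v\le t$, let $\mu=m_v^{t,R}$.
   - *Beliefs.* If this is the first checkpoint of $v$, or if $|\mu-z_v|>(2K+1)\delta$, set $z_v\leftarrow\delta\lfloor\mu/\delta\rfloor$.
   - *Labels.* If $t$ is a reset for $v$, or if $|\mu|\ge2K\delta$, set $z_v\leftarrow\operatorname{sign}\mu$, where $\operatorname{sign}0=1$.

The output at $v$ depends only on the time and on its ball of radius $R$, with side information and arrival times. So this is an $R$-local streaming algorithm in the sense of [WBL+21].

**Theorem 2.** Let $q$ be admissible. There is a constant $C$ such that, for every $\delta$ and all sufficiently large $R$, Algorithm 1 satisfies the following.

1. For beliefs, $U\le CK\delta^{-q}$ and $\mathrm{Reg}\le CK^2\delta^2$.
2. For labels, if $q\ge1$, then $U\le CK^2\delta^{1-q}$ and $\mathrm{Reg}\le CK^3\delta^2$.
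3. For labels, if $\beta<1$ and every checkpoint is made a reset, then $U\le C$ and $\mathrm{Reg}\le C\delta^2$.

Combining the two theorems gives our main result.

**Corollary 1.** As $\varepsilon\to0$,
$$U_{\rm bel}(\varepsilon)=\varepsilon^{-\beta/2+o(1)},\qquad U_{\rm lab}(\varepsilon)=\varepsilon^{-(\beta-1)_+/2+o(1)}.$$
The function $U_{\rm lab}$ is bounded if $\beta<1$ and unbounded if $\beta>1$.

Since $d\theta=|a-b|/2$, Proposition 1 turns this into explicit statements.

**Corollary 2.**

1. If $|a-b|\le2$, then $U_{\rm lab}$ is bounded for every $\alpha$.
2. If $|a-b|>2$, then $U_{\rm lab}$ is bounded for $\alpha$ near $0$ and grows polynomially in $1/\varepsilon$ for $\alpha$ near $1/2$.
3. At or above the Kesten–Stigum threshold, the exponents for beliefs and labels tend to $1$ and $1/2$ as $\alpha\to1/2$.

**Remark 2.** We do not decide whether $U_{\rm lab}$ is bounded when $\beta=1$. Also, Theorem 2 counts changes of the published values. It does not charge for computing $m_v^{t,R}$.

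## References

[ÅB02] K. J. Åström and B. Bernhardsson. Comparison of Riemann and Lebesgue sampling for first order stochastic systems. *IEEE CDC*, 2002.

[Bar26] A. R. Baranwal. The value of depth in message passing on sparse graphs: a Kesten–Stigum dichotomy. arXiv:2607.16676.

[BE65] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.

[BG61] R. M. Blumenthal and R. K. Getoor. Sample functions of stochastic processes with stationary independent increments. *J. Math. Mech.*, 1961.

[CC26] Consensus clustering: online and fully dynamic. arXiv:2612.11343.

[DKMZ11] A. Decelle, F. Krzakala, C. Moore and L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E*, 2011.

[EKPS00] W. Evans, C. Kenyon, Y. Peres and L. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 2000.

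[EMK06] G. Elidan, I. McGraw and D. Koller. Residual belief propagation. *UAI*, 2006.

[Erd40] P. Erdős. On the smoothness properties of a family of Bernoulli convolutions. *Amer. J. Math.*, 1940.

[Fal97] K. Falconer. *Techniques in Fractal Geometry*. Wiley, 1997.

[LV17] S. Lattanzi and S. Vassilvitskii. Consistent $k$-clustering. *ICML*, 2017.

[MNS15] E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 2015.

[MX16] E. Mossel and J. Xu. Local algorithms for block models with side information. *ITCS*, 2016. arXiv:1508.02344.

[WBL+21] Y. Wu, M. Bateni, A. Linhares, F. M. Gonçalves de Almeida, A. Montanari, A. Norouzi-Fard and J. Tardos. Streaming belief propagation for community detection. arXiv:2106.04805.

[YP23] Q. Yu and Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. arXiv:2211.15242.

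## Appendix A. Definitions and technical lemmas

The constants $c,C>0$ may depend on $a,b,\alpha$ and on fixed exponents, but not on $s,s'$ or $\delta$. On the tree we may assume $a>b$, by negating the labels and side information at odd depths.

Set
$$h=\tfrac12\log\tfrac{1-\alpha}{\alpha},\qquad F(x)=\operatorname{artanh}(\theta\tanh x),\qquad B=\operatorname{artanh}\theta.$$
The function $F$ is odd and satisfies $|F|<B$. Moreover,
$$F'(x)=\frac{\theta}{1+(1-\theta^2)\sinh^2x}\in(0,\theta],\qquad |(\log F')'|\le2. \tag{1}$$

Let $X_u(s)$ be half the log-likelihood ratio of $\tau_u$ at time $s$, computed in the subtree rooted at $u$. Let $Y_u(s)=F(X_u(s))$. The BP recursion, extended to infinite trees by martingale convergence, reads
$$X_u(s)=h\tilde\tau_u+\sum_{\substack{u'\text{ child of }u\\ u'\text{ arrives by }s}}Y_{u'}(s).$$
We have $M_s=\tanh X_o(s)$, so $Y_o(s)$ is an increasing bi-Lipschitz function of $M_s$.

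For $s<s'$ write $\Delta_u=Y_u(s')-Y_u(s)$. By symmetry, the law of $|\Delta_u|$ given $\tau_u$ does not depend on $\tau_u$.

### A.1 The local limit

Let $M_s^R$ be the posterior mean of $\tau_o$ given the side information in the first $R$ generations of $T_s$. Let $\bar M_s^R$ be the posterior mean when the true labels in generation $R$ are also given. We use the following known facts.

**Lemma 1 ([MNS15, MX16, YP23]).**

(a) For each $s$, $\mathbb E(\bar M_s^R)^2-\mathbb E(M_s^R)^2\to0$ as $R\to\infty$.

(b) If $t/n\to s>0$ and $v\le t$, then $\lim_R\limsup_n\mathbb E(m_v^t-m_v^{t,R})^2=0$.

Part (a) follows from [YP23, Theorem 1]: with side information, the distributional BP recursion converges to the same fixed point from every nontrivial symmetric initialization. For (b), [MNS15, MX16] couple the labeled ball of radius $R$ to the tree with probability $1-o(1)$. They also show that, given the boundary labels, the data outside the ball change the posterior by $o(1)$ in probability. So $\mathbb E(m_v^t)^2$ lies asymptotically between the two quantities in (a), and (b) follows by orthogonality.

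We record two consequences. First, at finitely many times $t_i$ with $t_i/n\to s_i$ and $v\le\min_i t_i$, the vector $(m_v^{t_i})_i$ converges in law to $(M_{s_i})_i$. Second, by (a), $s\mapsto\mathbb EM_s^2$ is both a supremum and an infimum of continuous functions. Hence $s\mapsto M_s$ is uniformly continuous in $L^2$.

### A.2 Sensitivity along a path

We use the standard bounded-distortion argument for iterated contractions [Fal97]. For $g=(g_1,\dots,g_k)$ put
$$f_g(y)=F\big(g_1+F(g_2+\cdots+F(g_k+y))\big),\qquad J(g)=\max_{|y|\le B}f_g'(y).$$
By (1), $\log f_g'$ varies by at most $4B/(1-\theta)$ on $[-B,B]$. With $\kappa=e^{4B/(1-\theta)}$ we obtain
$$\kappa^{-1}J(g)\le f_g'\le J(g)\le\theta^k,\qquad \kappa^{-1}J(g)J(g')\le J(g,g')\le J(g)J(g'). \tag{2}$$
Also $J(-g)=J(g)$.

Let $u\in T_s$ have depth $k$. The *side field* at a strict ancestor of $u$ is that ancestor's value $X$, minus the message $Y$ from the next vertex on the path to $u$. If $g$ lists the side fields starting from the root, then $Y_o=f_g(Y_u)$. Put $J_u=J(g)$ and
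$$Z_k(s,p)=\mathbb E\sum_{u\in T_s,\ \mathrm{depth}(u)=k}J_u^p.$$

**Lemma 2.** For $s,p>0$, the limit $\phi_s(p)=\lim_k k^{-1}\log Z_k(s,p)$ exists and satisfies
$$e^{k\phi_s(p)}\le Z_k(s,p)\le\kappa^pe^{k\phi_s(p)}. \tag{3}$$
It is continuous in $(s,p)$ and strictly decreasing in $p$. If $ds>1$, its unique zero is $\beta(s)>0$. If $ds\le1$, it is negative and $\beta(s)=0$.

*Proof.* By the Poisson many-to-one formula, $Z_k=(ds)^k\,\mathbb EJ(g)^p$. Here the labels along the path form a Markov chain. Given these labels, the $g_j$ are independent, each distributed as $X_o(s)$ given the corresponding label.

Multiply a block of side fields by the label just before it. The result is independent of everything earlier on the path. Since $J$ is even, its values on consecutive blocks are therefore independent. By (2),
$$\kappa^{-p}Z_jZ_k\le Z_{j+k}\le Z_jZ_k,$$
and Fekete's lemma gives (3).

Each $Z_k$ is continuous by Section A.1, so $\phi$ is continuous by (3). The bound $J\le\theta^k$ gives strict monotonicity, and (3) gives $\phi_s(0+)=\log(ds)$.

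Finally, $\mathrm{Cov}(\tau_o,\tau_u\mid\mathcal F_s)$ is the derivative of $M_s$ with respect to the field at $u$. It equals $\operatorname{sech}^2X_o$ times the product of $F'(X_v)$ over the non-root vertices $v$ of the path. By (1) and (2), this is within constant factors of $J(g,X_u)$. The vector $(g,X_u)$ is distributed as $k+1$ side fields. So the sum in Definition 1 is finite exactly when $\sum_kZ_k<\infty$, that is, when $\phi_s(p)<0$. ∎

## Appendix B. Analysis of posterior increments

In this appendix $s'=s+w$.

**Lemma 3.** If $q$ is admissible, there is a bounded increasing function $\Lambda$ on $[0,1]$ such that, for all $s<s'$,
$$w+\mathbb E|M_{s'}-M_s|^q\le\Lambda(s')-\Lambda(s).$$

*Proof.* For $q=2$ take $\Lambda(s)=s+\mathbb EM_s^2$. For $\beta<q<2$ we show that $\mathbb E|M_{s'}-M_s|^q\le Cw$. We may assume that $w$ is small.

Call a vertex of $T_{s'}$ *new* if it arrives in $(s,s']$. Starting from $T_s$, attach the new vertices one at a time, each with its time-$s$ subtree. Do this in order of depth, breaking ties by arrival time. The resulting posterior means $N_0,N_1,\dots$ form a martingale from $M_s$ to $M_{s'}$. Hence
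$$\mathbb E|M_{s'}-M_s|^q\le2\sum_i\mathbb E|N_i-N_{i-1}|^q.$$
For $q\ge1$ this is the von Bahr–Esseen inequality [BE65], and for $q<1$ it is subadditivity.

Attaching a vertex changes the posterior by at most $CJ(g)$, where $g$ lists the current side fields on its path. The expected number of new vertices at depth $j$ is $dw(ds')^{j-1}$.

Fix the depth and arrival time of the new vertex. The side trees are then pruned by a deterministic rule. So the side fields remain conditionally independent and symmetric, and the values of $J$ on consecutive blocks remain independent. Each side tree lies between its time-$s$ and time-$s'$ versions. Thus $\tanh g_i$ is within $\|M_{s'}-M_s\|_2$ of its time-$s$ value in $L^2$.

Since $q>\beta$, Lemma 2 gives $\sup_s\phi_s(q)<0$. Choose $k$ such that $Z_k(s,q)\le1/4$ for all $s$. On blocks of length $k$, $J^q$ is a bounded, uniformly continuous function of the variables $\tanh g_i$. For small $w$, every such block therefore satisfies $(ds')^k\,\mathbb EJ^q\le1/2$. By (2), depth $j$ contributes at most $Cw2^{-j/k}$, and we sum over $j$. ∎

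**Lemma 4.** Let $0<p<\beta$. There is a closed interval $S\subset(1/d,1)$ of positive length such that, for $s\in S$ and all sufficiently small $w$ and $\delta$,
$$\mathbb P(|\Delta_o|\ge\delta)\ge c\min\{1,\ w\delta^{-p}\}.$$

*Proof.* By Lemma 2, choose $S$ and $k$ so that $Z_k(s,p)\ge2(2\kappa)^p$ on $S$. Write $\pi(x)=\mathbb P(|\Delta_o|\ge x)$. The event that $T$ is a single edge, whose child arrives in $(s,s']$, shows that $\pi(x_0)\ge cw$ for a constant $x_0>0$.

For $u\in T_s$ at depth $k$, let $E_u$ be the event that both of the following hold:

- Up to depth $k$, the tree $T$ has at most $L$ vertices, and none arrives in $(s,s']$.
- Every other vertex $u'$ at depth $k$ has $|\Delta_{u'}|<\delta$.

If $N$ is the number of vertices up to depth $k$, then
$$\mathbb E\sum_u\mathbf 1_{E_u^c}\le\mathbb E[N;N>L]+L^2w+L^2\pi(\delta).$$
Choose $L$, and then $c_0>0$, so that this is at most $1$ whenever $w\le c_0$ and $\pi(\delta)\le c_0$. If $\pi(\delta)>c_0$, we are done. Otherwise,
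$$\mathbb E\sum_u\mathbf 1_{E_u}(J_u/2\kappa)^p\ge1. \tag{4}$$

On $E_u$, change $Y_u$ first and the other messages at depth $k$ afterwards. By (2), $|\Delta_o|\ge J_u|\Delta_u|/\kappa-L\delta$. For $x\ge L\delta$, the events $E_u\cap\{|\Delta_u|\ge2\kappa x/J_u\}$ are disjoint, and each implies $|\Delta_o|\ge x$. Also $|\Delta_u|$ is independent of $(E_u,J_u)$. Therefore
$$\pi(x)\ge\mathbb E\sum_u\mathbf 1_{E_u}\,\pi(2\kappa x/J_u),\qquad x\ge L\delta. \tag{5}$$

On $E_u$ the side fields are bounded, so $2\le2\kappa/J_u\le A$ for a constant $A$. The bound $\pi(x)\ge c_1wx^{-p}$ holds on $[x_0/A,x_0]$ for some $c_1>0$. By (4), (5) and induction over successive halvings of $x$, it holds on $[L\delta,x_0]$. Finally, $\pi(\delta)\ge\pi(L\delta)$. ∎

## Appendix C. Analysis of level crossings

Appendix B controls crossings of a typical level. Labels depend on the particular level $0$, so we need some regularity of the posterior law. As in Erdős's work on Bernoulli convolutions [Erd40], we prove a weak power decay of the Fourier transform and amplify it by convolution.

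### C.1 Smoothness of the posterior

Fix $s_0>1/d$. Let $\mathcal R$ be the event that $T_{s_0}$ contains an infinite ray from the root whose vertices each have at most $L$ children in $T$. We choose $L$ so large that $\mathbb P(\mathcal R)>0$.

**Lemma 5.** There is $\eta>0$ such that, for all $s\in[s_0,1]$ and $\xi\ne0$,
$$\big|\mathbb E[e^{i\xi Y_o(s)}\mathbf 1_{\mathcal R}\mid\tau_o]\big|\le C|\xi|^{-\eta}.$$

*Proof.* We may take $\xi$ large and positive. Put $m=\lfloor c_1\log\xi\rfloor$, where $c_1$ is a small constant.

*Many branches.* Given $\mathcal R$, the vertices on such rays form a Galton–Watson process $(W_j)$. Its offspring number is at least one and is not identically one. By convexity, $\mathbb E[1/W_m]\le(\mathbb E[1/W_1])^m$. So $W_m\ge m^3$ outside an event whose probability is polynomially small in $\xi$.

Condition on the shape, the arrival times and all true labels. Choose a set $\mathcal U$ of $m^3$ ray vertices at depth $m$, and condition also on the side information outside their subtrees. The remaining bits of side information are independent. Hence so are the messages $Y_u$ for $u\in\mathcal U$.

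*Linearization.* Write $Y_o=\Phi((Y_u)_{u\in\mathcal U})$. By (1) and the degree bound, the first partial derivatives of $\Phi$ lie in $[c^m,1]$. This interval is contained in $[\xi^{-1/10},1]$ if $c_1$ is small. By (1), the second partial derivatives are bounded by $2/(1-\theta)$.

For each $u$, partition the line into cells of length $\xi^{-2/3}$. Shift the partition so that $Y_u$ is within $\xi^{-9/10}$ of a cell boundary with probability at most $1/4$. Now condition on the cell $I_u$ containing each $Y_u$, which preserves independence. On the product of these cells, $\xi\Phi$ is affine up to an error of $Cm^6\xi^{-1/3}$. The conditional characteristic function thus has modulus at most
$$\prod_{u\in\mathcal U}\big|\mathbb E[e^{i\zeta_uY_u}\mid I_u]\big|+Cm^6\xi^{-1/3},\qquad \zeta_u\in[\xi^{9/10},\xi]. \tag{6}$$

*Cancellation in one cell.* Call $I_u$ *good* if, given $I_u$, the message $Y_u$ is farther than $\xi^{-9/10}$ from the boundary with probability at least $1/2$. The cells are good independently, each with probability at least $1/2$.

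Fix a ray of bounded degree starting at $u$. Let $e_j$ be the absolute change in $Y_u$ when we flip the side information $j$ steps along this ray. Let $J_j$ be the value of $J$ on the first $j$ side fields. By (2) and the degree bound,
$$cJ_j\le e_j\le CJ_j,\qquad cJ_j\le J_{j+1}\le\theta J_j.$$
So for every $\zeta\in[\xi^{9/10},\xi]$, some $j\le C\log\xi$ has $e_j\in[c/\zeta,1/\zeta]$.

Fix a good cell and a value of $\zeta$. Let $A_j$ be the event that $e_j\in[c/\zeta,1/\zeta]$ and that $Y_u$ lies in the cell both before and after flip $j$. By the pigeonhole principle, some $A_j$ has conditional probability at least $c/\log\xi$.

The event $A_j$ does not depend on bit $j$. On this event, the two values of the bit have weights $\alpha$ and $1-\alpha$, and their phases differ by an amount in $[c,1]$. Averaging over the bit gives
$$\big|\mathbb E[e^{i\zeta Y_u}\mid I_u]\big|\le1-c/\log\xi.$$
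This holds for all $\zeta$ in the range. So the product in (6) has expectation at most $(1-c/(2\log\xi))^{m^3}\le1/\xi$. ∎

Let $\sigma(s)$ be the probability that $T_s$ is infinite.

**Lemma 6.** Let $\mu<\sigma(s_0)$. For every $s\in[s_0,1]$, the law of $Y_o(s)$ given $\tau_o$ dominates a measure of mass $\mu$ with density at most $C(\mu,s_0)$. In particular, for every $s$, the law of $M_s$ on the event that $T_s$ is infinite is absolutely continuous.

*Proof.* Call $\mu$ *attainable* if the first assertion holds for it. Take $k\ge2/\eta$. Consider the event that the root has exactly $k$ children, all of which arrive by $s_0$ and satisfy $\mathcal R$ in their own subtrees. By Lemma 5, the law of $X_o(s)$ on this event has an integrable Fourier transform, with a bound uniform in $s$. Since $F$ is bi-Lipschitz on bounded sets, some positive mass is attainable.

Suppose $\mu$ is attainable. Given $\tau_o$, we may sample each child's message from a component of bounded density with probability $\mu$. If this happens for at least one child, and the number of children is bounded, then $Y_o(s)$ has a bounded density. So every mass below $1-e^{-ds_0\mu}$ is attainable. The iterates of this map converge to $\sigma(s_0)$, which proves the first assertion.

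For the second, we may assume $ds>1$ and take $s_0=s$. Finite trees already contribute atoms of total mass $1-\sigma(s)$. ∎

### C.2 Crossing a fixed level

A process *crosses* $y$ on $[s,s']$ if its values at $s$ and $s'$ differ and $y$ lies in the closed interval between them.

**Lemma 7.** Let $q\ge1$ be admissible, and put $\lambda=\Lambda(s')-\Lambda(s)$. For every $y$,
$$\mathbb P(M\text{ crosses }y)\le C\lambda^{1/q},\qquad \mathbb E\big[|M_{s'}-M_s|^{q-1};\ M\text{ crosses }y\big]\le C\lambda.$$

*Proof.* It suffices to treat $Y_o$. Define
$$G_r=\sup_y\mathbb E\big[|\Delta_o|^r;\ Y_o\text{ crosses }y\mid\tau_o\big].$$
This is finite and, by symmetry, does not depend on $\tau_o$. Only levels $|y|<B$ can be crossed. For such a level put $x=F^{-1}(y)$.

The root gains a child in $(s,s']$ with probability at most $d\lambda$. Suppose it does not. Switch the messages of its children from time $s$ to time $s'$ one at a time, in order of arrival. If $X_o$ crosses $x$, then some $Y_i$ crosses $x-g_i$. Here $g_i$ is $h\tilde\tau_o$ plus the current messages of the siblings of $i$. Given $\tau_o$, the variable $g_i$ is independent of the subtree of $i$. Under the many-to-one formula, the number of siblings is Poisson$(ds)$.

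We claim that, given $\tau_o$, the law of $g_i$ restricted to $[x-B,x+B]$ splits into two parts. One has density at most $C$, and the other has mass at most $(1-c)/(ds)$. There are three cases.

- If $ds\le1/2$, the claim is trivial.
- If $1/2\le ds\le2$, each of the events $g_i>2B$ and $g_i<-2B$ has probability at least some $c_2>0$. To see this, let the siblings be sufficiently many leaves with equal side information. The interval misses one of the two events. This proves the claim for $ds\le1+\gamma$, where $\gamma\in(0,1)$ satisfies $(1+\gamma)(1-c_2)<1$.
- If $ds\ge1+\gamma$, apply Lemma 6 to the siblings with $s_0\le s$. The law of $g_i$ then has a bounded density outside a part of mass $e^{-ds\mu}$. Branching-process duality gives $ds\,e^{-ds\sigma(s)}=ds(1-\sigma(s))<1$, uniformly in this range. It suffices to take $s_0$ from a fine finite net, and $\mu$ close to $\sigma(s_0)$.

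Integrating the crossing indicator of $Y_i$ over all levels gives $|\Delta_i|$. The claim therefore yields
$$\mathbb E\Big[\sum_i|\Delta_i|^r\,\mathbf 1\{Y_i\text{ crosses }x-g_i\}\ \Big|\ \tau_o\Big]\le C\,\mathbb E|\Delta_o|^{r+1}+(1-c)G_r. \tag{7}$$
Taking $r=0$ gives $G_0\le d\lambda+C\,\mathbb E|\Delta_o|+(1-c)G_0$. By Lemma 3, $G_0\le C\lambda^{1/q}$. This proves the first bound, and also the second when $q=1$.

For $q>1$, use $|\Delta_o|^{q-1}\le\sum_j|\Delta_j|^{q-1}$, and multiply by the sum over $i$ of the crossing indicators. The terms with $i=j$ are bounded by (7). For $i\ne j$, condition on $\tau_o$ and on everything outside the subtree of $i$. The crossing probability is then at most $G_0$. Hence
$$G_{q-1}\le C\lambda+(1-c)G_{q-1}+d^2G_0\,\mathbb E|\Delta_o|^{q-1}.$$
The last term is at most $C\lambda^{1/q}\lambda^{(q-1)/q}=C\lambda$, so $G_{q-1}\le C\lambda$. ∎

## Appendix D. Analysis of the number of updates

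### D.1 Proof of Theorem 1

Let $\mathcal A$ have regret at most $\varepsilon$. Fix $0<p<\beta$, the interval $S$ of Lemma 4, and a small $w>0$.

Let $E\subset\mathbb R^2$ be an open set such that $\ell(z,m)+\ell(z,m')\ge\gamma$ for every output $z$ and every $(m,m')\in E$. Put $t'=t+\lfloor wn\rfloor$. If $(m_v^t,m_v^{t'})\in E$, then either $v$ is updated in $(t,t']$, or its excess losses at $t$ and $t'$ add up to at least $\gamma$.

Sum over $v\le t$ and over $t$ with $t/n\in S$. Each update is counted at most $wn$ times. Lemma 1 and Fatou's lemma give
$$\int_Ss\,\mathbb P\big((M_s,M_{s+w})\in E\big)\,\mathrm ds\le w\,U(\mathcal A)+\frac{2\varepsilon}{\gamma}. \tag{8}$$

*Beliefs.* Take $w=\delta^p$ and $E=\{|m-m'|>c\delta\}$, so that $\gamma$ is of order $\delta^2$. Lemma 4 and (8) give $c\le\delta^pU+C\varepsilon/\delta^2$. Let $\delta$ be a large constant times $\sqrt\varepsilon$. Then $U\ge c\varepsilon^{-p/2}$, and we let $p\uparrow\beta$.

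*Labels.* Since $U\ge1$, we may assume $1<p<\beta$. Fix $r>\beta$ and an admissible $q<r$, and put $w=\delta^r$. By Markov's inequality, $\Lambda(s+w)-\Lambda(s)\le Cw$ on at least half of $S$. Fix such an $s$. By Lemma 3, $\mathbb P(|\Delta_o|\ge\delta)\le C\delta^{r-q}$.

Let $\nu$ be the law of $Y_o(s)$ restricted to $\mathcal R\cap\{|\Delta_o|<\delta\}$, where $s_0=\min S$. This measure is symmetric and has mass at least $c$ for small $\delta$. By Lemma 5, after decreasing $\eta$,
$$|\hat\nu(\xi)|\le C(|\xi|^{-\eta}+\delta^\eta).$$
Put $A=h+B+1$. We claim that, for a fixed integer $k$,
$$\nu^{*k}(I)\ge c\delta\quad\text{for every interval }I\subset[-A,A]\text{ of length }\delta. \tag{9}$$

To prove this, take $k_0\ge5/\eta$. Let $\rho$ be the convolution of $\nu^{*k_0}$ with a fixed smooth even probability density, rescaled to have support $[-\delta^2,\delta^2]$. Then $\int|\xi\hat\rho(\xi)|\,\mathrm d\xi\le C$, so $\rho$ is $C$-Lipschitz. It is also even, has bounded support, and has mass at least $c$. So it is bounded below on an interval of constant length and on the reflection of that interval.

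It follows that $\rho*\rho$ is bounded below on a fixed neighborhood of $0$. Hence some fixed convolution power $\rho^{*2j}$ is bounded below on $[-A,A]$. Removing the smoothing moves mass by at most $2j\delta^2$. This proves (9) with $k=2jk_0$.

With probability at least $c$, the root has exactly $k+1$ children, all arriving by time $s$. Given $\tau_o$, the joint law of their subtrees dominates $(1-\theta)^{k+1}$ times the law of independent copies of $T$. We compute under the latter law.

By Lemma 4, the first child has $|\Delta_1|\ge(k+4)\delta$ with probability at least $c\delta^{r-p}$. Suppose $\Delta_1>0$; the other case is symmetric. By (9), with conditional probability at least $c\delta$, the other $k$ messages each move by less than $\delta$ and $X_o(s)\in[-2\delta,-\delta]$. On this event $X_o(s+w)\ge2\delta$.

Apply (8) with $E=\{mm'<0,\ |m|>\delta/2,\ |m'|>\delta/2\}$ and $\gamma=\delta/2$. We obtain
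$$c\,\delta^{1+r-p}\le\delta^rU+4\varepsilon/\delta.$$
Let $\delta^{2+r-p}$ be a large constant times $\varepsilon$. Then $U\ge c\,\varepsilon^{-(p-1)/(2+r-p)}$. Letting $p\uparrow\beta$ and $r\downarrow\beta$ completes the proof. ∎

### D.2 Proof of Theorem 2

*Reduction to the tree.* The Bayes risk of a vertex is bounded and nonincreasing in time. Holding its output fixed between checkpoints therefore adds $O(2^{-K})=O(\delta^2)$ to the regret. The same bound covers the time before its first checkpoint.

At the checkpoints, the algorithm only compares $m_v^{t,R}$ with multiples of $\delta$. As $n\to\infty$, these estimates converge jointly in total variation to the variables $M_s^R$. As $R\to\infty$, we have $M_s^R\to M_s$ almost surely. If $T_s$ is finite, the two are eventually equal. If $T_s$ is infinite, then $M_s$ is almost surely not a multiple of $\delta$, by Lemma 6. So all the comparisons eventually agree.

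By Lemma 1, it now suffices to analyze the rule applied to $M_s$, started at an arbitrary checkpoint. We use dyadic chaining. Consider the dyadic subintervals of $[0,1]$ of length at least $2^{-K}$. Every interval between two checkpoints is a union of at most $2K$ consecutive ones. For such an interval $I$, write $\lambda(I)$ for the increment of $\Lambda$. The sum of $\lambda(I)$ over all these dyadic intervals is at most $CK$.

*Part 1.* Between two consecutive updates at checkpoints, $M$ moves by more than $2K\delta$. So some dyadic interval between them has an increment of absolute value at least $\delta$. By Lemma 3, the expected number of such intervals is at most $CK\delta^{-q}$. At each checkpoint the excess loss is at most $(2K+1)^2\delta^2$.

*Part 2.* Call a dyadic interval *hot* if $M$ moves on it by at least $\delta$ and crosses one of the levels $j\delta$ with $|j|\le2K$. By the second bound of Lemma 7, the expected number of hot intervals is at most $CK^2\delta^{1-q}$.

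Call a label change at a checkpoint that is not a reset a *correction*. We claim that a hot interval lies between each correction and the preceding correction or reset.

Suppose not, and split this period into at most $2K$ dyadic intervals. The signs of $M$ at the two ends differ, so $M$ crosses $0$ on one of the pieces. That piece is not hot, so $|M|<\delta$ at its right end. If a later piece starts with $|M|<j\delta$ for some $j<2K$, then a move of size at least $\delta$ would make it hot. It therefore ends with $|M|<(j+1)\delta$. By induction $|M|<2K\delta$ at the correction, which contradicts the rule. So the expected number of corrections is at most $CK^2\delta^{1-q}$.

Let $w\in(\delta^q/2,\delta^q]$ be the spacing of the resets. Summing over the $1/w$ periods $I$ between resets, Jensen's inequality gives
$$\sum_I\lambda(I)^{1/q}\le Cw^{1/q-1}\le C\delta^{1-q}. \tag{10}$$
Apart from the first one, a reset changes the label only if the preceding period contains a correction or $M$ crosses $0$ on that period. Lemma 7 and (10) now give $U\le CK^2\delta^{1-q}$.

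Consider a checkpoint $s$ in a period $I$. The excess loss there is at most $2K\delta$. It vanishes unless $I$ contains a correction or $M$ crosses $0$ between the last reset and $s$. Its expectation, averaged over time, is therefore at most
$$2K\delta\cdot w\sum_I\Big(\mathbb P(I\text{ contains a correction})+C\lambda(I)^{1/q}\Big)\le CK^3\delta^2.$$

*Part 3.* If $\beta<1$, then $q=1$ is admissible. The excess loss is zero at every checkpoint. By Lemma 7, the expected number of sign changes between consecutive checkpoints is at most $C(\Lambda(1)-\Lambda(0))$. This bound does not depend on $\delta$. ∎

### D.3 Proof of Proposition 1

*Part 1.* Since $d>1$, Lemma 2 gives $\beta>0$. Comparing the belief bound of Theorem 1 with Theorem 2 at $q=2$ gives $\beta\le2$. Neither of those proofs used this inequality.

A side field exceeds $B$ in absolute value with positive probability, and then $J(g)<\theta$. Hence $Z_1(s,p)<ds\,\theta^p$. At $p=\log d/\log(1/\theta)$ we get $\phi_s(p)<0$ for every $s$. Continuity on $[1/d,1]$ then gives $\beta<p$.

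*Part 2.* Fix $s$ with $ds\,\theta^2<1$. We have $\mathbb EM_s^2\le\mathbb E(\bar M_s^R)^2$, and the right side is continuous in $\alpha$. At $\alpha=1/2$ it tends to $0$ as $R\to\infty$, because reconstruction is impossible below the Kesten–Stigum threshold [EKPS00]. So the side fields tend to $0$ in probability as $\alpha\to1/2$, and $Z_k(s,p)\to(ds\,\theta^p)^k$.

The constant $\kappa$ does not depend on $\alpha$, so (3) gives $\phi_s(p)\to\log(ds\,\theta^p)$. Hence $\liminf\beta\ge\log(ds)/\log(1/\theta)$. Let $ds\uparrow\min\{d,\theta^{-2}\}$ and combine with Part 1.

*Part 3.* As $\alpha\to0$ we have $h\to\infty$. The side fields then tend to infinity in absolute value, in probability and uniformly in $s$. So $\sup_sZ_1(s,p)\to0$ for every $p>0$, and (3) gives $\beta\to0$.

*Part 4.* Choose $s$ so that $ds\,\theta^2=\min\{d\theta^2,1\}$. Given $\tau_o$, the sum of the messages into the root has mean at most $ds\,\theta B$ in absolute value, and variance at most $ds\,B^2$. Both stay bounded as $d\to\infty$. Since $J(g)\ge\theta\operatorname{sech}^2g$ for a single side field, we get $Z_1(s,p)\ge c\,ds\,\theta^p\to\infty$ for every $p<2$. Also $\kappa\to1$, so (3) gives $\phi_s(p)>0$ for large $d$. Together with $\beta\le2$, this proves $\beta\to2$. ∎
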